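\documentclass[12pt,notitlepage]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Bounded feedback among substitutes and complements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one more worker becomes available to a firm, the change in the firm's choice is a vector with entries $0$ and $\pm1$. We show that a discrete matching market has a stable matching if, on every set of workers, every matrix formed by one such vector per worker has determinant at most one. More generally, it suffices that workers form groups with unidirectional effects between groups, and that each group satisfy either this bound or same-side substitutability and cross-side complementarity. This result contains Huang's theorems on unidirectional substitutes and complements and on total unimodularity. We also prove a partial converse when workers may hold several jobs, firms may be replicated, and firms that want a single worker are admitted. In that setting our condition is necessary as well as sufficient, provided that each group has no negative determinant, has bidirectional effects, or has at most three members.
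\end{abstract}

\section{Introduction}\label{Sec_Intro}

\cite{H21} showed that complementarities are compatible with stability when they run in one direction. His unidirectional substitutes and complements (USC) condition divides workers into two groups, allows no complements inside a group, and allows no effect of the second group on the first. A complementarity therefore never feeds back to the worker who caused it. This paper asks how much feedback a market can bear. Consider four firms and three workers:
\begin{equation}\label{in1}
\begin{aligned}
&f_1: \{w_1,w_2\}\succ\{w_1\}\succ\emptyset \qquad &&f_2: \{w_2\}\succ\{w_3\}\succ\emptyset\\
&f_3: \{w_3\}\succ\{w_1\}\succ\emptyset &&f_4: \{w_1\}\succ\{w_2\}\succ\emptyset
\end{aligned}
\end{equation}
Here $w_1$ is a complement to $w_2$, who is a substitute to $w_3$, who is a substitute to $w_1$. For some preferences of the workers, this loop leaves the market without a stable matching.\footnote{Let the lists of acceptable firms be $f_3\succ f_1$ for $w_1$, $f_1\succ f_2$ for $w_2$, and $f_2\succ f_3$ for $w_3$. In a stable matching, the following statements would all be equivalent: $w_1$ works for $f_3$; $w_3$ works for $f_2$; $w_2$ works for $f_1$; $w_1$ does not work for $f_3$.} Now replace the preference of $f_1$ by
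\begin{equation}\label{in2}
f_1: \{w_1,w_2\}\succ\{w_1,w_3\}\succ\{w_1\}\succ\{w_3\}\succ\{w_2\}\succ\emptyset.
\end{equation}
Every substitute and every complement of (\ref{in1}) is still present, and new ones have appeared. Yet a stable matching now exists for all preferences of the workers.

To see the difference, we record which effects occur together. A \textbf{response} to a worker is the change in a firm's choice when she becomes available and is hired. In (\ref{in1}), $f_1$ may respond to $w_1$ by hiring $w_1$ and $w_2$, which we write as $(1,1,0)$. In (\ref{in2}), whenever the arrival of $w_1$ brings in $w_2$, it also pushes out $w_3$, and the response is $(1,1,-1)$. Placing these vectors next to the responses of $f_2$ to $w_2$ and of $f_3$ to $w_3$ gives
\begin{equation*}
\det\begin{pmatrix}1&0&-1\\1&1&0\\0&-1&1\end{pmatrix}=2,
\qquad\qquad
\det\begin{pmatrix}1&0&-1\\1&1&0\\-1&-1&1\end{pmatrix}=1.
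\end{equation*}
These numbers count the offers that $w_1$ gains from one more application, after $w_2$ and $w_3$ have adjusted their applications to keep their numbers of offers. In the first market she can pass from no offer to two offers without ever having exactly one.

Our main result (Theorem \ref{thm_main}) is that a stable matching exists when no such determinant exceeds one. Negative determinants are unrestricted. More generally, a stable matching exists under a \textbf{bounded feedback} condition: workers form ordered groups, later groups do not affect earlier ones, and each group satisfies either the determinant bound or the same-side substitutability and cross-side complementarity (SSCC) condition of \cite{O08}. \cite{H21} compared the USC condition with the SSCC condition and with the total unimodularity condition of \cite{H23a}. Each of the three implies bounded feedback. The market with (\ref{in2}) has bounded feedback and satisfies none of them.

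The proof gives a mechanism, which treats one group in each stage. For a group that satisfies the determinant bound, we let workers extend and withdraw applications continuously. The resulting path always ends at a matrix with a positive determinant. This determinant is an integer, so the bound makes it exactly one, and the end of the path can then be rounded to a solution.

We also study necessity. For this purpose we allow workers to hold several jobs, allow firms to be replicated, and admit firms that want a single worker. If a matrix of responses has determinant at least two and can be joined to the identity by nonsingular mixtures of responses, then some market has no stable matching (Theorem \ref{thm_nec}). It follows that bounded feedback is necessary and sufficient when each group has no negative determinant, has bidirectional effects, or has at most three members (Theorem \ref{thm_iff}). We do not obtain a characterization for arbitrary preferences.

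\subsection{Related literature}\label{lite}

Existence under substitutability goes back to \cite{GS62}, \cite{KC82}, and \cite{RS90}. The idea of matching groups one after another is due to \cite{H21}, who also noted that it works for more than two groups; see \cite{DMP25} for related work on firms that choose types of workers in order. Our treatment of an SSCC group is the monotonicity argument of \cite{O08}. What we add to these papers is the determinant bound and its converse.

The closest result to the determinant bound is that of \cite{H23a}. He collects the changes in firms' choices under all expansions of the available set. If these vectors are totally unimodular, he obtains a stable matching from one in the continuum market of \cite{CKK19}. We weaken his hypothesis in three ways: the available set expands by one worker only, each vector is used only in the column of the worker who causes it, and determinants are bounded only from above. The second change is what accommodates unidirectional effects. Scarf's lemma has been applied to complementarities by \cite{NV18} and \cite{H23b}, and it gives stable matchings in unimodular hypergraphs with capacities (see \citealp{BCS25}). The results of \cite{H22,H23b} on balanced hypergraphs and concave markets are not implied by ours.

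We describe stable matchings by cutoffs, as in \cite{A00} and \cite{AL16}. The path in our mechanism and its orientation come from the theory of piecewise linear equations of \cite{ES76}. For Boolean networks, fixed points are known to exist when the signed graph of influences has no negative cycle \citep{A08}. The two markets above show that our condition uses information that such a graph does not contain.

Section \ref{Sec_M} sets up the model, and Section \ref{Sec_Mech} gives the mechanism and the existence theorem. Section \ref{Sec_Nec} treats necessity. Section \ref{Sec_App} gives an application to production lines, and Section \ref{Sec_Money} relates our condition to quasi-linear markets. Section \ref{Sec_Concl} states what remains open. The Appendix contains the proofs.

\section{Model}\label{Sec_M}

\subsection{Discrete matching market}

Let $F$ and $W$ be finite sets of firms and workers. Firm $f$ has a strict preference over $2^W$, and $Ch_f(X)$ is its best subset of $X\subseteq W$. Worker $w$ has a list $f_w^1\succ_w\cdots\succ_w f_w^{k_w}$ of acceptable firms and an integer \textbf{quota} $q_w\geq1$, the number of jobs she can hold.

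A \textbf{matching} $\eta$ assigns to each firm $f$ a set $\eta(f)\subseteq W$ such that, for each worker $w$, the set $\eta(w)=\{f\mid w\in\eta(f)\}$ consists of at most $q_w$ acceptable firms. Worker $w$ is available to $f$ at $\eta$ if $f$ is acceptable to her, and either $|\eta(w)|<q_w$ or she weakly prefers $f$ to some firm in $\eta(w)$. Let $A_f(\eta)$ be the set of these workers. It contains $\eta(f)$.

\begin{definition}
A matching $\eta$ is \textbf{stable} if $\eta(f)=Ch_f(A_f(\eta))$ for every $f\in F$.
\end{definition}

When all quotas are one, this is the market and the stability notion of \cite{H21}. We also use his terminology. For distinct workers $w$ and $v$, we call $w$ a \textbf{substitute} to $v$ if $v\in Ch_f(X)\setminus Ch_f(X\cup\{w\})$ for some $f$ and $X$. We call $w$ a \textbf{complement} to $v$ if $v\in Ch_f(X\cup\{w\})\setminus Ch_f(X)$ for some $f$ and $X$.

\subsection{Bounded feedback}\label{Sec_BF}

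Let $\chi(X)$ be the indicator vector of $X$, and let $e_w=\chi(\{w\})$. If $w\notin X$ and $w\in Ch_f(X\cup\{w\})$, we call
\begin{equation*}
r_f(w,X)=\chi(Ch_f(X\cup\{w\}))-\chi(Ch_f(X))
\end{equation*}
the \textbf{response} of $f$ to $w$ at the \textbf{pool} $X$. Its entry at $w$ is $1$. If instead $w$ is not chosen from $X\cup\{w\}$, her arrival leaves the choice unchanged. Hence $w$ is a substitute (complement) to $v$ exactly when some response to $w$ has the entry $-1$ (resp.\ $1$) at $v$.

\begin{definition}\label{Def_matrix}
Let $S\subseteq W$ be nonempty. For each $w\in S$, select a response $r_{f(w)}(w,X_w)$ to $w$, in such a way that $X_v\cup\{v\}\subseteq X_w$ or $X_w\cup\{w\}\subseteq X_v$ whenever $v\neq w$ and $f(v)=f(w)$. The $S\times S$ matrix whose column $w$ is the selected response, restricted to $S$, is a \textbf{response matrix} on $S$.
\end{definition}

Rows and columns are listed in the same order, so the diagonal consists of ones and the determinant has a definite sign. The requirement on the pools says that responses taken from the same firm occur along a single sequence of arrivals.

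\begin{definition}\label{Def_bf}
Firms' preferences satisfy the \textbf{bounded feedback} condition if $W$ can be partitioned into groups $W_1,\ldots,W_N$ such that
\begin{description}
\item[(i)] for $i<j$, no worker of $W_j$ is a substitute or a complement to a worker of $W_i$;
\item[(ii)] each group $G$ has at least one of the following properties:
\begin{description}
\item[(a)] $G$ splits into two possibly empty parts $G^+$ and $G^-$, with no complements inside a part and no substitutes between the parts;
\item[(b)] every response matrix on a subset of $G$ has determinant at most one.
\end{description}
\end{description}
\end{definition}

The USC condition is the case of two groups that both satisfy (a) with $G^-=\emptyset$. The SSCC condition is the case of one group that satisfies (a). The condition of \cite{H23a} requires the matrix with columns $\chi(Ch_f(X'))-\chi(Ch_f(X))$, for all $f$ and all $X\subset X'$, to be \textbf{totally unimodular}, which means that all its minors are $0$ or $\pm1$. Responses are among these columns, so that condition implies (b) for the single group $W$.

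Property (b) does not by itself cover all substitutable preferences. The preference $\{w\}\succ\{u,v\}\succ\{u\}\succ\{v\}\succ\emptyset$ has no complements and has the response $e_w-e_u-e_v$. Three such responses on a triple of workers give the determinant $-4$, and two disjoint triples give $16$. This is why we keep (a) as an alternative.

\section{Mechanism}\label{Sec_Mech}

A \textbf{cutoff} vector is an element $t$ of $\Z^W$. At $t$, worker $w$ applies to the firms $f_w^j$ with $j\leq t_w$. Let $A_f(t)$ be the set of applicants to $f$, and let
\begin{equation}\label{offers}
O_w(t)=\big|\{f\mid w\in Ch_f(A_f(t))\}\big|+\max\{t_w-k_w,0\}+\min\{t_w,0\}.
\end{equation}
The first term counts the offers that $w$ receives. The second counts the positions she leaves idle after exhausting her list. The third only serves to give the mechanism a starting point.

\begin{lemma}\label{lma_cut}
If $O(t)=q$, then $\eta(f)=Ch_f(A_f(t))$ defines a stable matching. Conversely, if a stable matching exists, then $O(t)=q$ for some $t\in\Z^W$.
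\end{lemma}

The \textbf{multi-stage cutoff mechanism} sets the cutoffs of group $G=W_i$ in stage $i$. For $x\in\Z^G$, let $g(x)=(O_w(t))_{w\in G}$, where $t$ equals the cutoffs already set on earlier groups, $x$ on $G$, and $0$ on later groups. Within a stage, we write $n=|G|$ and let $q$ denote the quotas of $G$. If $G$ satisfies (a), we run a \textbf{monotone stage}:

\begin{description}
\item[Step $1$] Set $x_w=0$ for $w\in G^+$ and $x_w=k_w+q_w$ for $w\in G^-$.
\item[Step $k$, $k\geq2$] Choose $w\in G^+$ with $g_w(x)<q_w$ and raise $x_w$ by one, or choose $w\in G^-$ with $g_w(x)>q_w$ and lower $x_w$ by one. The stage ends when there is no such worker.
\end{description}

With $G^-=\emptyset$, this is Deferred Acceptance written in cutoffs.

For the other groups we allow fractional cutoffs. The triangulation of \cite{F42} divides $\R^G$ into the simplices with vertices
\begin{equation}\label{simplex}
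x^0\in\Z^G,\qquad x^j=x^{j-1}+e_{\pi(j)}\quad(j=1,\ldots,n),
\end{equation}
where $\pi(1),\ldots,\pi(n)$ is an ordering of $G$. Extend $g$ affinely to each simplex. This gives a continuous map on $\R^G$. Its linear part on the simplex $\sigma$ in (\ref{simplex}) is the matrix $J_\sigma$ whose column $\pi(j)$ is $g(x^j)-g(x^{j-1})$. To break ties, fix $\varepsilon\in\R^G$ such that $|\varepsilon_w|<1/(2\cdot n!)$ for all $w$, and the numbers $1$ and $\varepsilon_w$, $w\in G$, are linearly independent over the rationals. The \textbf{pivoting stage} follows solutions of $g(x)=\theta q+\varepsilon$:

\begin{description}
\item[Step $1$] Set $\theta=-1$ and $x=-q+\varepsilon$. Let $\sigma$ be the simplex that contains $x$.
\item[Step $k$, $k\geq2$] Move $(x,\theta)$ in the direction $(\adj(J_\sigma)q,\ \det J_\sigma)$, where $\adj$ denotes the adjugate, until $\theta=1$ or $x$ is about to leave $\sigma$. In the latter case, replace $\sigma$ by the adjacent simplex. In the former case, round each $x_w$ to the nearest integer and end the stage.
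\end{description}

Cutoffs can move both ways in this stage. For instance, if the quotas are one and $J_\sigma$ has the columns $(1,0,1)$, $(0,1,1)$, and $(0,0,1)$, then $x$ moves in the direction $(1,1,-1)$. The third worker withdraws her last application, because the applications of the other two bring her offers that she prefers.

After the last stage, each firm $f$ is matched with $Ch_f(A_f(t))$.

\begin{theorem}\label{thm_main}
Suppose that firms' preferences satisfy the bounded feedback condition. Then, for all lists and quotas of the workers, the multi-stage cutoff mechanism ends after finitely many steps with a stable matching. In particular, a stable matching exists if every response matrix has determinant at most one.
\end{theorem}

\begin{example}\label{exam}
Call a response to $w$ \emph{simple} if it is $e_w$ or has the form $e_w-e_v$. A matrix of simple responses has determinant $0$ or $1$. Indeed, draw an arc from $w$ to $v$ when column $w$ is $e_w-e_v$. If the arcs contain a cycle, the columns on the cycle sum to zero. Otherwise the matrix is triangular in a suitable order of the workers.

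Now allow complements of the following kind. Say that $v$ is the \emph{stand-in} of $u$ if every response to $u$ is $e_u$ or $e_u-e_v$. Suppose that every response to a worker $w$ is simple or equals $e_w+e_u-e_v$, where $w,u,v$ are distinct and $v$ is the stand-in of $u$. Thus the arrival of $w$ may lead a firm to replace a stand-in by the worker she stands in for. In a response matrix on $S$, subtract column $u$ from each such column for which $u\in S$. All columns are then simple, so the determinant is $0$ or $1$. By Theorem \ref{thm_main}, a stable matching exists.

The market (\ref{in1}), with the preference of $f_1$ replaced by (\ref{in2}), is of this kind, and $w_3$ is the stand-in of $w_2$. Its responses are
\begin{align*}
\text{to } w_1:&\quad (1,0,0),\ (1,-1,0),\ (1,1,-1);\\
\text{to } w_2:&\quad (0,1,0),\ (0,1,-1);\\
\text{to } w_3:&\quad (0,0,1),\ (0,-1,1),\ (-1,0,1).
\end{align*}
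The USC condition fails for any number of groups: the cycle of substitutes from $w_1$ to $w_2$ to $w_3$ to $w_1$ forces all three into one group, which then contains a complement. The SSCC condition fails because $w_1$ is both a substitute and a complement to $w_2$. Total unimodularity fails because $(1,-1,0)$ and $(1,1,-1)$ have a minor equal to $2$. These two vectors are responses to the same worker, so they never appear in the same response matrix.
\end{example}

\section{Necessity}\label{Sec_Nec}

Fix $W$. A \textbf{domain} is a set $\mathcal P$ of firm preferences that contains, for each worker $w$, a preference with the choice function $X\mapsto X\cap\{w\}$. A firm with this preference wants only $w$, and its only response is $e_w$. A market over $\mathcal P$ has any finite number of firms with preferences in $\mathcal P$, repetitions allowed, and any lists and quotas for the workers. We say that $\mathcal P$ \textbf{guarantees stability} if every market over $\mathcal P$ has a stable matching.

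We apply the definitions of Section \ref{Sec_M} to a domain by letting $f$ range over arbitrarily many firms of each preference. Each column of a response matrix can then come from its own firm, so the requirement on the pools in Definition \ref{Def_matrix} imposes no restriction.

\begin{definition}
A \textbf{mixed matrix} on $S$ is an $S\times S$ matrix in which each column $w$ is a convex combination of responses to $w$, restricted to $S$. A response matrix is \textbf{reachable} if a continuous path of nonsingular mixed matrices joins it to the identity.
\end{definition}

\begin{theorem}\label{thm_nec}
A domain that has a reachable response matrix with determinant at least two does not guarantee stability.
\end{theorem}

The columns of such a matrix generate a proper sublattice of $\Z^S$. We place the corresponding firms in the middle of the workers' lists and choose quotas that these responses cannot produce. Toward both ends of the lists, the mix of firms changes slowly along the path to the identity, and this excludes solutions far from the middle. Reachability cannot be dropped: substitutable preferences guarantee stability, although they allow the determinant $16$ found in Section \ref{Sec_BF}.

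In several cases we do not have to check reachability. Call a group $G$ \textbf{bidirectional} if, whenever $r$ is a response to a worker of $G$ and $r_v\neq0$ for some $v\in G$, the vector $r_v\,r$ agrees on $G$ with a response to $v$. In words, any member involved in a change of personnel can trigger that change or its reverse.

\begin{theorem}\label{thm_iff}
Let $\mathcal P$ be a domain, and let $W_1,\ldots,W_N$ be a partition that satisfies Definition \ref{Def_bf}(i). Suppose that each group $G$ that fails (a) has at least one of the following properties:
\begin{description}
\item[(1)] no response matrix on a subset of $G$ has a negative determinant;
\item[(2)] $G$ is bidirectional;
\item[(3)] $G$ has at most three members.
\end{description}
Then $\mathcal P$ guarantees stability if and only if every group that fails (a) satisfies (b). In particular, such a domain guarantees stability if and only if it has bounded feedback.
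\end{theorem}

\section{Application}\label{Sec_App}

Consider an industry in which production has $n$ consecutive tasks. There are specialists $s_1,\ldots,s_n$, one for each task, and a set $U$ of assistants. Salaries are fixed. If firm $f$ hires the set of specialists with indicator vector $y$, it earns
\begin{equation}\label{line}
V_f(y)=\sum_{i=1}^{n}a_{f,i}\,y_i+\sum_{i=1}^{n-1}b_{f,i}\,y_iy_{i+1},
\end{equation}
and different sets yield different earnings. The technology determines whether two neighbors cooperate or duplicate each other's work. That is, there are signs $\gamma_i\in\{-1,1\}$, common to all firms, with $\gamma_ib_{f,i}\geq0$. The coefficients are otherwise arbitrary.

A firm compares two sets of workers first by the earnings of their specialists. If the specialists are the same, it compares the assistants by a preference without complements. This second preference may depend in any way on the specialists hired.

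\begin{theorem}\label{thm_line}
In the market of specialists and assistants, firms' preferences satisfy the bounded feedback condition. Hence a stable matching exists for all lists and quotas of the workers.
\end{theorem}

The three earlier conditions do not give this result. With $\gamma_1=\gamma_2=1$, the class contains a firm that hires $s_1,s_2,s_3$ together or not at all. This firm violates the USC and SSCC conditions. The class also contains a firm that hires every available specialist. Its choice can change by $(1,1,0)$, $(0,1,1)$, and $(1,0,1)$ on these three workers, which violates total unimodularity.

\section{Quasi-linear market}\label{Sec_Money}

\cite{H21} observed that existence conditions for discrete markets tend to have counterparts for markets with transfers, and that the USC condition is an exception because quasi-linear effects are bidirectional. Our results make this relation precise for one direction of the comparison, in which we start from valuations and fix the salaries.

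Let $\mathcal V$ be a nonempty set of valuations $V:2^W\to\R$. For $p\in\R^W$, let $D_V(p)$ be the collection of sets $X$ that maximize the profit $V(X)-\sum_{w\in X}p_w$. The \textbf{demand type} of $\mathcal V$, in the sense of \cite{BK19}, is
\begin{equation*}
\mathcal D(\mathcal V)=\{\chi(Y')-\chi(Y)\mid Y\neq Y',\ D_V(p)=\{Y,Y'\}\text{ for some }V\in\mathcal V,\ p\in\R^W\}.
\end{equation*}
A valuation together with a salary vector at which no two sets have equal profit defines a strict preference. Let $\mathcal P(\mathcal V)$ be the set of these preferences. Salaries may be negative and may differ among firms.

\begin{theorem}\label{thm_ql}
$\mathcal P(\mathcal V)$ is a domain in which $W$ is bidirectional. It guarantees stability, in the sense of Section \ref{Sec_Nec}, if and only if the vectors of $\mathcal D(\mathcal V)$ form a totally unimodular matrix.
\end{theorem}

Unimodularity of the demand type is also the condition for competitive equilibrium with flexible salaries (\citealp{DKM01}; \citealp{BK19}). Thus bounded feedback reduces to that condition when it must hold at all salaries. For a given profile of preferences it is more permissive, as Example \ref{exam} shows.

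\section{Concluding remarks}\label{Sec_Concl}

Theorems \ref{thm_main} and \ref{thm_nec} leave a gap. A group may fail (a) and have determinants above one, none of them reachable. We do not know whether the absence of reachable determinants above one is sufficient for stability in general. If it is, the two alternatives in Definition \ref{Def_bf} can be replaced by a single exact condition. Our necessity results also use quotas larger than one, whereas Theorem \ref{thm_main} includes the case of unit quotas. We have no converse for that case.

We do not claim that the pivoting stage runs in polynomial time. Stable matching in a unimodular hypergraph is the special case of our model in which each hyperedge is a firm that wants all of its vertices or none. \cite{C26} shows that finding a stable matching in that case is PPAD-complete. A polynomial mechanism for all markets with bounded feedback is therefore unlikely.

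\section{Appendix}

Throughout, $\|\cdot\|$ is the maximum norm.

\subsection{Proof of Lemma \ref{lma_cut}}

We first record some properties of $O$.

\begin{lemma}\label{lma_O}
Let $t\in\Z^W$ and $w\in W$.

(i) $t_w-k_w\leq O_w(t)\leq t_w$. Moreover, $O_w(t)=t_w$ if $t_w\leq0$, and $O_w(t)\geq0$ if $t_w\geq0$.

(ii) If $t_w<0$ or $t_w\geq k_w$, then $O(t+e_w)-O(t)=e_w$. Otherwise this difference is $0$ or the response $r_f(w,A_f(t))$, where $f=f_w^{t_w+1}$.
\end{lemma}

\begin{proof}
The first term of (\ref{offers}) lies between $0$ and the number of applications of $w$, which is $\min\{\max\{t_w,0\},k_w\}$. This gives (i). In the first case of (ii), no set of applicants changes, and the sum of the last two terms of $O_w$ rises by one. In the second case, these terms stay zero, and the only change is that $w$ joins $A_f(t)$.
\end{proof}

Suppose that $O(t)=q$, and let $\eta(f)=Ch_f(A_f(t))$. By Lemma \ref{lma_O}(i), $t_w\geq q_w>0$. Hence $|\eta(w)|=q_w-\max\{t_w-k_w,0\}$, and $\eta$ is a matching. Let $w\in A_f(\eta)$. If $|\eta(w)|<q_w$, then $t_w>k_w$, so $w$ applies to every acceptable firm. Otherwise she weakly prefers $f$ to a firm to which she applies. In both cases $w\in A_f(t)$. Thus $\eta(f)\subseteq A_f(\eta)\subseteq A_f(t)$. Since $\eta(f)$ is the best subset of $A_f(t)$, it is the best subset of $A_f(\eta)$.

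Conversely, let $\eta$ be stable. If $|\eta(w)|=q_w$, let $t_w$ be the position of the worst firm of $\eta(w)$ in the list of $w$. Otherwise let $t_w=k_w+q_w-|\eta(w)|$. Then $A_f(t)=A_f(\eta)$ for all $f$, and so $O(t)=q$. \qed

\subsection{Proof of Theorem \ref{thm_main}}

The next three lemmata concern a single stage, with group $G$.

\begin{lemma}\label{lma_mono}
If $G$ satisfies (a), the monotone stage ends at some $x$ with $g(x)=q$.
\end{lemma}

\begin{proof}
We claim that $g_w(x)\leq q_w$ on $G^+$ and $g_w(x)\geq q_w$ on $G^-$ throughout the stage. This holds at Step 1 by Lemma \ref{lma_O}(i). By Lemma \ref{lma_O}(ii) and (a), raising the cutoff of $w\in G^+$ raises $g_w$ by at most one, weakly lowers $g_v$ for every other $v\in G^+$, and weakly raises $g_v$ for every $v\in G^-$. Likewise, lowering the cutoff of $w\in G^-$ lowers $g_w$ by at most one, weakly raises $g_v$ for every other $v\in G^-$, and weakly lowers $g_v$ for every $v\in G^+$. The inequality of the worker who moves was strict, so the claim is preserved.

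By Lemma \ref{lma_O}(i), a cutoff is raised only while $x_w<k_w+q_w$, and lowered only while $x_w>q_w$. Each cutoff moves in one direction, so the stage ends. At that point no inequality in the claim is strict.
\end{proof}

The following lemma is the path argument of \cite{ES76}, applied to $g$. It needs no assumption on preferences.

\begin{lemma}\label{lma_path}
The pivoting stage is well defined. After finitely many steps it reaches $\theta=1$ in a simplex $\sigma$ with $\det J_\sigma>0$.
\end{lemma}

\begin{proof}
Lemma \ref{lma_O}(i) remains true for the extension of $g$, because $x$ is interpolated from integer points whose coordinate $w$ is $\lfloor x_w\rfloor$ or $\lceil x_w\rceil$. Hence the set
\begin{equation*}
Z=\{(x,\theta)\in\R^G\times[-1,1]\mid g(x)=\theta q+\varepsilon\}
\end{equation*}
is bounded. All coordinates of $-q+\varepsilon$ are negative, so the only point of $Z$ with $\theta=-1$ is the starting point. Near that point, $g$ is the identity.

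Take $(x,\theta)\in Z$ and a simplex $\sigma$ that contains $x$. Let $\tau$ be the smallest face of $\sigma$ that contains $x$, and let $L$ be the linear subspace parallel to $\tau$. The affine hull $E$ of $g(\tau)$ is spanned by integer points, and $\varepsilon\in E-\theta q$. By its choice, $\varepsilon$ lies in no proper rational affine subspace. Therefore
\begin{equation}\label{generic}
J_\sigma L+\R q=\R^G,\qquad\text{and}\qquad J_\sigma L=\R^G\ \text{ if }\theta=\pm1.
\end{equation}
This has three consequences.

(1) The face $\tau$ is $\sigma$ or a facet of $\sigma$. If $\theta=\pm1$, then $\tau=\sigma$ and $\det J_\sigma\neq0$.

(2) The $n\times(n+1)$ matrix $(J_\sigma,-q)$ has rank $n$. The vector $u_\sigma=(\adj(J_\sigma)q,\det J_\sigma)$ lies in its kernel. Up to sign, the entries of $u_\sigma$ are the maximal minors of this matrix, so $u_\sigma$ is nonzero and spans the kernel.

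(3) Suppose that $\tau$ is the common facet of $\sigma$ and $\sigma'$, with normal vector $\nu$. By (\ref{generic}), $(J_\sigma,-q)$ maps the $n$-dimensional space $L\times\R$ bijectively onto $\R^G$. Hence $u_\sigma\notin L\times\R$, that is, $\nu^\top\adj(J_\sigma)q\neq0$. Since $J_\sigma$ and $J_{\sigma'}$ agree on $L$, we have $J_{\sigma'}=J_\sigma+y\nu^\top$ for some vector $y$. For every $n\times n$ matrix $J$,
\begin{equation*}
\nu^\top\adj(J)q=-\det\begin{pmatrix}J&q\\ \nu^\top&0\end{pmatrix},
\end{equation*}
and adding multiples of the last row to the other rows does not change this determinant. Thus $\nu^\top\adj(J_{\sigma'})q=\nu^\top\adj(J_\sigma)q$. So $u_\sigma$ and $u_{\sigma'}$ cross $\tau$ in the same direction.

By (1)--(3), each nonempty set $Z\cap(\sigma\times[-1,1])$ is a segment of positive length parallel to $u_\sigma$. Orient it by $u_\sigma$. There are finitely many segments. An endpoint with $|\theta|<1$ is the head of exactly one segment and the tail of exactly one other. An endpoint with $\theta=\pm1$ belongs to only one segment.

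The starting point is the tail of its segment, since $u_\sigma=(q,1)$ there. The stage passes from each segment to its successor. The first segment has no predecessor and no segment has two, so no segment is visited twice. The stage therefore arrives at a head with $\theta=\pm1$. This head is not the starting point, so $\theta=1$. Since $\theta\leq1$ on the last segment, we have $\det J_\sigma\geq0$ there, and $\det J_\sigma>0$ by (1).
\end{proof}

\begin{lemma}\label{lma_round}
If $G$ satisfies (b), the pivoting stage ends at some $x^*\in\Z^G$ with $g(x^*)=q$.
\end{lemma}

\begin{proof}
Let $x$ be the last point before rounding, let $\sigma$ be its simplex with the vertices (\ref{simplex}), and write $J=J_\sigma$. Since $\det J>0$, no column of $J$ is zero. By Lemma \ref{lma_O}(ii), each column $w$ is $e_w$ or a response to $w$ restricted to $G$. Let $S$ be the set of workers whose column is not $e_w$. If $S$ is empty, then $\det J=1$. Otherwise, expansion along the other columns shows that $\det J$ equals the determinant of the principal submatrix on $S$.

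This submatrix is a response matrix. Indeed, sets of applicants grow along $x^0,\ldots,x^n$. If columns $\pi(i)$ and $\pi(j)$ with $i<j$ come from the same firm, the pool of $\pi(j)$ therefore contains both $\pi(i)$ and her pool. So (b) gives $\det J\leq1$, and the positive integer $\det J$ equals one.

It follows that $J^{-1}=\adj(J)$ is an integer matrix, so
\begin{equation*}
x^*=x^0+J^{-1}(q-g(x^0))
\end{equation*}
is an integer vector. From $g(x)=q+\varepsilon$ we get $x-x^*=J^{-1}\varepsilon$. The entries of $J$ are $0$ or $\pm1$, so those of $J^{-1}$ are at most $(n-1)!$ in absolute value. Hence $\|x-x^*\|<1/2$, and $x$ is rounded to $x^*$.

Finally, the barycentric coordinates of a point $x^0+y$ with respect to $\sigma$ are $1-y_{\pi(1)}$, the differences $y_{\pi(j)}-y_{\pi(j+1)}$, and $y_{\pi(n)}$. They are nonnegative at $x$. At $x^*$ they are therefore integers greater than $-1$. Thus $x^*\in\sigma$, and $g(x^*)=g(x^0)+J(x^*-x^0)=q$.
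\end{proof}

By Lemmata \ref{lma_mono} and \ref{lma_round}, stage $i$ ends with $O_w(t)=q_w$ for all $w\in W_i$. By Lemma \ref{lma_O}(ii) and Definition \ref{Def_bf}(i), these coordinates of $O$ do not depend on the cutoffs of later groups. Hence $O(t)=q$ after the last stage, and the matching is stable by Lemma \ref{lma_cut}. \qed

\subsection{Proof of Theorem \ref{thm_nec}}

Let $J$ be a reachable response matrix on $S$ with $\det J\geq2$, and let $n=|S|$. In this proof, responses are restricted to $S$. Since $J\Z^S\neq\Z^S$, there is $w^*\in S$ with $e_{w^*}\notin J\Z^S$.

\begin{lemma}\label{lma_seq}
There are an integer $T\geq1$ and, for each $w\in S$, a sequence $r_w(1),r_w(2),\ldots$ of responses to $w$ with $r_w(i)=e_w$ for $i>T$, such that the map
\begin{equation*}
\alpha(z)=\sum_{w\in S}\sgn(z_w)\sum_{i=1}^{|z_w|}r_w(i),\qquad z\in\Z^S,
\end{equation*}
does not take the value $e_{w^*}$.
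\end{lemma}

\begin{proof}
The path from $J$ to the identity $I$ is compact. Hence there is $c\in(0,1)$ such that $\|Mz\|\geq2c\|z\|$ for all $z\in\R^S$ and all $M$ on the path. Put $\delta=c/(10n)$. Convex combinations with rational weights are dense among all convex combinations. We can therefore choose mixed matrices $M_0=J,M_1,\ldots,M_m=I$ with rational weights, such that each is within $\delta$ of a matrix on the path and consecutive ones are within $\delta$ of each other, entry by entry. Then $\|M_lz\|\geq c\|z\|$ for all $l$ and $z$.

Let $\kappa$ be a common denominator of the weights. Choose multiples $T_0<\cdots<T_{m-1}$ of $\kappa$ with
\begin{equation*}
T_0\geq2/c,\qquad \kappa\leq\delta T_0,\qquad T_{l-1}\leq\delta T_l\quad(1\leq l\leq m-1).
\end{equation*}
Put $T_{-1}=0$, $T_m=\infty$, and $T=T_{m-1}$. Call the set of indices $T_{l-1}<i\leq T_l$ range $l$. On range $l$, let $r_w(i)$ be periodic with period $\kappa$ and have the average $M_le_w$ over a period. On range $0$ we take the constant sequence $Je_w$, and on range $m$ the constant sequence $e_w$.

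If $\|z\|\leq T_0$, then $\alpha(z)=Jz\neq e_{w^*}$. Otherwise $\|z\|$ lies in some range $l\geq1$. For $w\in S$, consider the sum
\begin{equation*}
\sum_{i=1}^{|z_w|}\big(r_w(i)-M_le_w\big).
\end{equation*}
Each term has norm at most $2$. Divide the indices into consecutive blocks of length $\kappa$ and a remainder of fewer than $\kappa$ indices. Each block lies in one range. Blocks in range $l$ contribute zero. Blocks in range $l-1$ contribute at most $\delta\|z\|$ in norm altogether, and blocks in earlier ranges at most $2T_{l-2}$. The remainder contributes at most $2\kappa$. Both $T_{l-2}$ and $\kappa$ are at most $\delta\|z\|$, so the sum has norm at most $5\delta\|z\|$. Adding over $w$, we obtain
\begin{equation*}
\|\alpha(z)\|\geq\|M_lz\|-5n\delta\|z\|\geq\frac c2\|z\|>\frac c2T_0\geq1.
\end{equation*}
Hence $\alpha(z)\neq e_{w^*}$.
\end{proof}

We now construct the market. For each $w\in S$ and $1\leq i\leq T$, choose a preference in $\mathcal P$ and a pool $X_{w,i}$ at which the response to $w$ is $r_w(i)$. Create two firms $h_w^i$ and $h_w^{-i}$ with this preference. Let $b=2nT$ be the number of these firms. For $v\in W$, let $B_v$ be the set of the firms $h_w^{\pm i}$ with $v\in X_{w,i}$. Note that $h_w^{\pm i}\notin B_w$.

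A worker $v\notin S$ lists the firms of $B_v$ in any order. A worker $w\in S$ lists first the firms of $B_w$ in any order, then $b$ new firms that want only her, and then
\begin{equation*}
h_w^{-T}\succ_w\cdots\succ_w h_w^{-1}\succ_w h_w^1\succ_w\cdots\succ_w h_w^T.
\end{equation*}
Let $t^\circ_w$ be the position of $h_w^{-1}$ in this list, and let $t^\circ_v=|B_v|$ for $v\notin S$.

Consider cutoffs $t$ with $t_v\geq|B_v|$ for all $v\in W$. The set of applicants to $h_w^{\pm i}$ is then $X_{w,i}$ or $X_{w,i}\cup\{w\}$, depending only on $t_w$. When $t_w$ moves more than $T$ positions away from $t^\circ_w$, each further step passes a firm that wants only $w$ or an idle position, and so changes $O$ by $\pm e_w$. Therefore, writing a subscript $S$ for restriction to $S$,
\begin{equation}\label{shift}
O_S(t)=O_S(t^\circ)+\alpha(t_S-t^\circ_S).
\end{equation}

Set $q_S=O_S(t^\circ)+e_{w^*}$, and $q_v=b$ for $v\notin S$. Every quota is at least $b$, since at $t^\circ$ each $w\in S$ is chosen by the $b$ firms that want only her. Suppose that a stable matching exists. By Lemma \ref{lma_cut}, $O(t)=q$ for some $t$. By Lemma \ref{lma_O}(i), $t_v\geq q_v\geq b\geq|B_v|$ for all $v$. Then (\ref{shift}) gives $\alpha(t_S-t^\circ_S)=e_{w^*}$, which contradicts Lemma \ref{lma_seq}. \qed

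\subsection{Proof of Theorem \ref{thm_iff}}

\begin{lemma}\label{lma_bi}
Let $G$ be bidirectional in a domain, and let $S\subseteq G$. Let $B$ be a nonsingular square matrix whose columns are responses to members of $G$, restricted to $S$. Then some reachable response matrix on $S$ has determinant $|\det B|$.
\end{lemma}

\begin{proof}
Write $B^j$ for column $j$ of $B$. Column $w$ of $BB^\top$ is $\sum_jB_{wj}B^j$. This sum has $m_w\geq1$ nonzero terms, and each of them is a restricted response to $w$ because $G$ is bidirectional. Hence $M=BB^\top\diag(1/m_w)$ is a mixed matrix. It is similar to a symmetric positive definite matrix, so its eigenvalues are positive. The determinant is therefore positive on the segment from $I$ to $M$.

Column $w$ of $M$ is the average of its $m_w$ terms, and the determinant is linear in this column. We can thus move the column along a segment to one of these terms without lowering the determinant. Do so for each column in turn. The result is a reachable response matrix with a positive determinant. Up to sign, its columns are columns of $B$. No column of $B$ is used twice, since the matrix is nonsingular. Its determinant is therefore $|\det B|$.
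\end{proof}

If every group that fails (a) satisfies (b), then $\mathcal P$ has bounded feedback. If $\mathcal P$ has bounded feedback, so does every market over $\mathcal P$, and Theorem \ref{thm_main} shows that $\mathcal P$ guarantees stability.

Conversely, suppose that a group $G$ fails both (a) and (b). Let $J$ be a response matrix on $S\subseteq G$ with $\det J\geq2$. By Theorem \ref{thm_nec}, it suffices to find a reachable response matrix with the same determinant. In case (2), apply Lemma \ref{lma_bi} with $B=J$.

In cases (1) and (3), all principal minors of $J$ are nonnegative. In case (1), this is because principal submatrices of $J$ are response matrices. In case (3), a proper principal minor is $1$ or has the form $1-J_{vw}J_{wv}\geq0$. Write $J_Y$ for the principal submatrix on $Y$, with $\det J_\emptyset=1$. For $s\in[0,1]$,
\begin{equation*}
\det\big((1-s)I+sJ\big)=\sum_{Y\subseteq S}s^{|Y|}(1-s)^{|S\setminus Y|}\det J_Y\geq(1-s)^{|S|}+2s^{|S|}>0.
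\end{equation*}
Hence $J$ itself is reachable. \qed

\subsection{Proof of Theorem \ref{thm_line}}

Let $W_1$ be the set of specialists and $W_2=U$. The specialists that a firm chooses do not depend on the available assistants, which gives Definition \ref{Def_bf}(i). For the same reason, the arrival of an assistant does not change the preference used to choose assistants. So $W_2$ satisfies (a) with $W_2^-=\emptyset$.

It remains to prove (b) for $W_1$. Consider a response of $f$ to a specialist $s$. Let $y$ and $y'$ be the indicator vectors of the specialists chosen before and after her arrival, and put $d=y'-y$. Let $i$ be an index such that $d$ has a nonzero entry in a position at most $i$ and another in a position greater than $i$. Write $d=d'+d''$, where $d'$ contains the entries up to $i$ and $d''$ the others.

The vectors $y+d'$ and $y+d''$ indicate sets of specialists who are available after $s$ arrives, and both differ from $y$ and $y'$. One of these sets does not contain $s$. It was available before, so it earns less than $y$. The other earns less than $y'$. By (\ref{line}),
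\begin{equation*}
0<V_f(y)+V_f(y')-V_f(y+d')-V_f(y+d'')=b_{f,i}\,d_id_{i+1}.
\end{equation*}
Hence $d_{i+1}=\gamma_id_i\neq0$ for every such $i$.

Now multiply coordinate $i$ of every response by $\gamma_1\cdots\gamma_{i-1}$. On $W_1$, each response to a specialist becomes, up to sign, the indicator vector of an interval. A matrix whose columns are indicator vectors of intervals is totally unimodular \citep[Section 19.3]{S86}. Thus every response matrix on a subset of $W_1$ has determinant $0$ or $\pm1$. Existence follows from Theorem \ref{thm_main}. \qed

\subsection{Proof of Theorem \ref{thm_ql}}

Salary vectors without ties are dense. If $p_w$ is low enough and all other salaries are high enough, the firm's choice from $X$ is $X\cap\{w\}$. Hence $\mathcal P(\mathcal V)$ is a domain. We claim that its responses to $w$ are exactly the vectors $d\in\mathcal D(\mathcal V)$ with $d_w=1$.

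Suppose that a firm with valuation $V$ and salaries $p$ chooses $Y$ from $X\not\ni w$, and $Y'\ni w$ from $X\cup\{w\}$. Raise the salaries outside $X\cup\{w\}$ far enough. Then $Y$ is the unique best subset of $W$ without $w$, and $Y'$ is the unique best subset with $w$. Changing $p_w$ preserves both facts. Raise $p_w$ until $Y$ and $Y'$ have the same profit. The demand is then $\{Y,Y'\}$, so the response belongs to $\mathcal D(\mathcal V)$.

Conversely, let $D_V(p)=\{Y,Y'\}$ with $w\in Y'\setminus Y$. Lower $p_w$ by one. Then $Y'$ is the unique best subset of $W$, and $Y$ is the unique best subset of $W\setminus\{w\}$. A small perturbation of the salaries removes all ties and preserves both facts. Thus $\chi(Y')-\chi(Y)$ is a response to $w$ at the pool $W\setminus\{w\}$. This proves the claim.

The set $\mathcal D(\mathcal V)$ is closed under negation. By the claim, $W$ is bidirectional, and every vector of $\mathcal D(\mathcal V)$ is a response up to sign. If $\mathcal D(\mathcal V)$ is totally unimodular, every response matrix has determinant at most one, and Theorem \ref{thm_main} applies. Otherwise some square matrix $B$ of restricted responses has $|\det B|\geq2$. Lemma \ref{lma_bi} and Theorem \ref{thm_nec} then show that $\mathcal P(\mathcal V)$ does not guarantee stability. \qed

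\end{document}
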